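# Finite-time stabilization of two-level quantum systems: a counterexample and a short proof for a corrected controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kuang, Guan and Dong states that a fractional-power Lyapunov controller drives a two-level quantum system from every initial state to an eigenstate in finite time. We show by a short invariance argument that this statement is false for every gain $K>0$ and exponent $\alpha\in(0,1)$. We then add a state-dependent amplitude limit to the controller and give an elementary proof that, with this change, every solution reaches the target within an explicit time independent of the initial state. For the unmodified controller, we prove that exactly two orbits on the Bloch sphere minus its poles reach the target in finite time. On all other orbits there, the infidelity decays like $t^{-2\alpha/(1-\alpha)}$.

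## 1 Introduction

Preparing an eigenstate exactly is a basic task in quantum control. For a two-level system with one bounded field it can be done by time-optimal pulses [5]. It is also natural to ask for an explicit feedback law that produces a continuous field.

Kuang, Guan and Dong [1] proposed a Lyapunov controller with a fractional power for this purpose. Their main result, [1, Theorem 7], asserts global finite-time stability, and its proof uses homogeneity theory and a finite-time Lyapunov criterion. Su, Kuang and Dong [2, Theorem 3] gave a shorter argument for ladder systems, whose two-level case contains the same assertion. Fixed-time and prescribed-time variants appear in [3,4]; we do not examine those controllers.

In classical mechanics, the closest problem is the oscillator $\ddot y+|\dot y|^{\alpha-1}\dot y+y=0$ with $0<\alpha<1$. Díaz and Liñán [6] found two curves of initial data that come to rest in finite time, and showed that many other solutions decay like $t^{-\alpha/(1-\alpha)}$. The analysis was continued by Amann and Díaz [7] and by Vázquez [8]. Near its target, the closed loop of [1] is a perturbation of a rescaled copy of this oscillator. Our results on that closed loop carry their picture over to the Bloch sphere, although our proofs do not use their theorems.

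This paper makes three contributions, each for the system of [1] and all $K>0$, $\alpha\in(0,1)$. First, we show that **[1, Theorem 7] is false as stated**, so no proof of it, simpler or otherwise, exists (Theorem 4). The counterexample also refutes the two-level case of [2, Theorem 3]. Second, we prove the intended conclusion for a **modified controller**, keeping the Hamiltonians, the target, the Lyapunov function and the amplitude bound (Theorem 6). The proof counts half-turns of the relative phase and needs neither homogeneity theory nor a finite-time stability criterion. Third, we determine how the original controller actually converges (Theorem 8).

Section 2 gives the model and the basic identities. Section 3 defines the two controllers and treats existence and uniqueness of solutions. Section 4 proves the three theorems, Section 5 evaluates them for the parameters of [1], and Section 6 concludes.

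**Notation.** We write $\lceil a\rfloor^\alpha=\operatorname{sign}(a)|a|^\alpha$, and $f\sim g$ means $f/g\to1$. State vectors that differ by a global phase are called equivalent. Throughout, $K>0$ and $\alpha\in(0,1)$ are arbitrary and fixed.

## 2 Finite-time stability of two-level quantum systems

### 2.1 Model and basic concepts

Consider $i|\dot\psi\rangle=(H_0+uH_1)|\psi\rangle$ with

$$H_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad H_1=\begin{bmatrix}0&-i\\i&0\end{bmatrix}.$$

For the unit vector $|\psi\rangle=[x_1,x_2]^{\mathrm T}$, this reads

$$\dot x_1=-ix_1-ux_2,\qquad \dot x_2=ix_2+ux_1. \tag{1}$$

The target is $|1\rangle=[0,1]^{\mathrm T}$, and the other eigenstate is $|0\rangle=[1,0]^{\mathrm T}$. Let $r_j=|x_j|$ and $\phi=\arg x_2-\arg x_1$, with $\arg0=0$ as in [1]. The Lyapunov function is the infidelity $V=r_1^2$.

A *solution* under a feedback $u$ is a locally absolutely continuous function satisfying (1) almost everywhere. This includes all continuously differentiable solutions. Wherever the feedback is continuous, every solution is continuously differentiable.

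**Definition 1.** The closed loop is *globally finite-time stable* if every initial state admits a solution on $[0,\infty)$, and for every such solution there is $T<\infty$ with $V(t)=0$ for all $t\ge T$.

This is the conclusion spelled out in [1, Theorem 7]. The definition in [1] also presupposes uniqueness and asks that $T$ can be chosen continuously in the initial state. Our counterexample refutes the conclusion even without these requirements. Our positive result provides a constant $T$, with uniqueness for every initial state not equivalent to $|0\rangle$.

### 2.2 Identities for the Lyapunov function and the phase

Put $p+iq=\bar x_1x_2=r_1r_2e^{i\phi}$. The point $(p,q,V)$ lies on the Bloch sphere $p^2+q^2=V(1-V)$, and (1) gives

$$\dot p=-2q-(1-2V)u,\qquad \dot q=2p,\qquad \dot V=-2up=-u\dot q. \tag{2}$$

For $0<V<1$, the formula $\dot\phi=(p\dot q-q\dot p)/(p^2+q^2)$ and the last equation of (2) yield

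$$\dot\phi=2+uq\Big(\frac1{r_1^2}-\frac1{r_2^2}\Big),\qquad \dot r_1=-ur_2\cos\phi. \tag{3}$$

We will measure progress by the increasing function

$$F(r)=\int_0^r\frac{ds}{s^\alpha\sqrt{1-s^2}},\qquad F(1)\le\frac{\pi}{2(1-\alpha)}. \tag{4}$$

The bound follows from the substitution $s=\sin\theta$ and the inequality $\sin\theta\ge2\theta/\pi$.

## 3 Controller design for two-level quantum systems

The controller of [1] is

$$u_1=K\lceil r_1\cos\phi\rfloor^\alpha. \tag{5}$$

Whenever $u=u_1$ and $0<V<1$, equation (3) gives

$$\frac{d}{dt}F(r_1)=-K|\cos\phi|^{1+\alpha}. \tag{6}$$

Finite-time convergence would therefore follow if the phase turned at a rate bounded above and away from zero. Near the target, however, the control term in $\dot\phi$ has order $r_1^{\alpha-1}$ and can stop the rotation.

To prevent this, set

$$\lambda=\frac{2}{2-\alpha}\in(1,2),\qquad m=\min\{r_1^2,r_2^2\},$$

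and define the corrected controller

$$u_2=\begin{cases}u_1,&|u_1q|\le\lambda m,\\[1mm] \operatorname{sign}(u_1)\,\dfrac{\lambda m}{|q|},&|u_1q|>\lambda m.\end{cases} \tag{7}$$

In the second case we say that *the limit is active*.

Both controllers satisfy $up\ge0$ and $|u|\le Kr_1^\alpha\le K$. Both are continuous on $\{r_2>0\}$, which includes the target. On this set both closed loops are invariant under

$$(p,q,V,u)\mapsto(-p,-q,V,-u),\quad\text{that is,}\quad\phi\mapsto\phi+\pi. \tag{8}$$

**Lemma 2.** *Let $u=u_1$ or $u=u_2$.*

*(i) Along every solution, $V$ is non-increasing and $r_2(t)>0$ for $t>0$.*

*(ii) Every initial state admits a solution on $[0,\infty)$.*

*(iii) In $\{0<V<1\}$, solutions are locally unique in both time directions. The solution on $[0,\infty)$ is unique whenever $r_2(0)>0$.*

**Proof.** (i) Monotonicity follows from (2) and $up\ge0$. If $r_2(\tau)=0$ for some $\tau>0$, then $x_2=0$ on $[0,\tau]$. By (1), $x_1=e^{-it}x_1(0)$ and $u=0$ almost everywhere on that interval. But there $u=K\lceil\operatorname{Re}x_1\rfloor^\alpha$, which has only isolated zeros. This is a contradiction.

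(ii) If $r_2(0)>0$, Peano's theorem gives a solution. It stays in the compact set $\{V\le V(0)\}$, on which $u$ is continuous, so it extends to all $t\ge0$.

If $r_2(0)=0$, it suffices to construct a solution for a short time. Use $(p,q)$ as coordinates near the pole $V=1$. On the cusp $\{p>0,\ |q|\le p^{3/2}\}$, the function $u_1$ tends to $K$ at the tip. Extend it from the cusp to a continuous function near the tip. For this extension, Peano's theorem gives a solution of (2) starting at the tip, and

$$p=Kt+o(t),\qquad q=Kt^2+o(t^2).$$

For small $t>0$ this solution lies in the cusp, and $u_1q/r_2^2\to1<\lambda$ as $t\downarrow0$. Its input therefore equals both $u_1$ and $u_2$ for small $t>0$. Applying this input to the linear equation (1) gives the required solution.

(iii) In $\{0<V<1\}$, both controllers are locally Lipschitz where $p\ne0$. Near a point with $p=0$, both equal $K(1-V)^{-\alpha/2}\lceil p\rfloor^\alpha$, and $\dot p\ne0$ because $q\neq0$. With $p$ as the independent variable, $(q,V,t)$ solves an equation that is continuous in $p$ and Lipschitz in the unknowns. This gives local uniqueness. At $V=0$, forward uniqueness follows from (i). Finally, $(p,q,V)$ determines the input, and the input determines the solution of (1). ∎

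**Remark 3.** Part (iii) is the transversality argument used in [1], following [10]. At $|0\rangle$ both controllers are discontinuous, and (8) turns the solution constructed in (ii) into a second one. For this reason Theorem 6 is stated for every solution.

## 4 Analysis of finite-time stability of the two closed loops

### 4.1 A counterexample for the original controller

**Theorem 4.** *Let $u=u_1$ and $\delta=\min\{1/2,\ (K/8)^{1/(1-\alpha)}\}$. If $0<r_1(0)\le\delta$ and $|p(0)|\le|q(0)|$, then for all $t\ge0$,*

$$|p(t)|\le|q(t)|\qquad\text{and}\qquad r_1(t)\ge|q(0)|e^{-2t}>0.$$

*In particular, the solution starting at $[\delta,\ i\sqrt{1-\delta^2}]^{\mathrm T}$ never reaches the target, and the closed loop is not globally finite-time stable.*

**Proof.** By (8), assume $\phi(0)\in[\pi/4,3\pi/4]$. Let $[0,T)$ be the maximal interval on which $r_1>0$. On it $r_1\le\delta$, and (3) reads

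$$\dot\phi=2+Kr_1^{\alpha-1}\,\frac{1-2r_1^2}{r_2}\,\lceil\cos\phi\rfloor^\alpha\sin\phi .$$

Here $Kr_1^{\alpha-1}\ge8$ and $(1-2r_1^2)/r_2\ge1/2$. Hence $\dot\phi>0$ at $\phi=\pi/4$, while at $\phi=3\pi/4$,

$$\dot\phi\le2-4\cdot2^{-(1+\alpha)/2}<0.$$

So $\phi$ stays in $[\pi/4,3\pi/4]$, that is, $|p|\le q$. Then $\dot q=2p\ge-2q$, which gives $r_1\ge q\ge q(0)e^{-2t}$ on $[0,T)$. By continuity, $T=\infty$. ∎

**Remark 5.** The proof in [1] sets $g(t)=|\cos\phi(t)|^{1+\alpha}$. It applies a homogeneity criterion for autonomous systems to $\dot r_1=-Kg(t)r_1^\alpha$, and then uses $c_0=2Kg(t)$ as a positive constant in a Lyapunov inequality. The proof in [2] also treats this factor as harmless. By (6), however, arrival at time $T$ requires $K\int_0^Tg\,dt=F(r_1(0))$. Along the solutions in Theorem 4, the left side stays below the right side for every $T$.

### 4.2 Finite-time stability under the corrected controller

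**Theorem 6.** *Under the controller $u_2$ in (7), system (1) is globally finite-time stable. Every solution, from every initial state, is equivalent to $|1\rangle$ for all*

$$t\ge T^*:=\frac{2\pi}{1-\alpha}+\frac{8\pi}{K(1-\alpha)^2}.$$

**Proof.** By Lemma 2 and the continuity of $V$, it suffices to show that $V(T)>0$ implies $T\le T^*$. Assume $V(T)>0$, so that $0<V<1$ on $(0,T]$.

**Step 1. The phase keeps turning.** We have $|u_2q|\le\lambda m$ and $|r_1^{-2}-r_2^{-2}|\le1/m$. Hence (3) gives $|\dot\phi-2|\le\lambda$, and so

$$1-\alpha\le\dot\phi\le4\qquad\text{on }(0,T]. \tag{9}$$

Call $[t_0,t_2]\subset(0,T]$ a *half-turn* if $\phi$ runs from one multiple of $\pi$ to the next on it. The time $t_1$ at which $\cos\phi=0$ splits it into two *quarter-turns*.

**Step 2. Every half-turn contains a quarter-turn on which $u_2=u_1$.** By (8), assume that $\phi$ runs from $0$ to $\pi$. Recall that $r_1$ is non-increasing.

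*Case $r_1(t_1)\ge r_2(t_1)$.* On $[t_0,t_1]$ we have $m=r_2^2$, the function $q$ increases from $0$, and $u_1=K(r_1\cos\phi)^\alpha$ decreases. Suppose that $u_1q$ reaches $\lambda r_2^2$ in this interval, for the first time at $\tau$. Then $u_2=u_1$ on $[t_0,\tau]$, and (2) gives

$$r_2^2(\tau)>\int_{t_0}^{\tau}u_1\dot q\,dt\ge u_1(\tau)q(\tau)=\lambda r_2^2(\tau).$$

This is impossible because $\lambda>1$. Hence $u_2=u_1$ on $[t_0,t_1]$.

*Case $r_1(t_1)<r_2(t_1)$.* On $[t_1,t_2)$ we have $m=V$, $q>0$ and $u_1\le0$. Put $Q=r_1^{2-\alpha}/q=V^{1/\lambda}/q$. The limit is active exactly when

$$\lambda Q<K|\cos\phi|^\alpha. \tag{10}$$

While (10) holds, $u_2=-\lambda V/q$. Then (2) gives $\dot V/V=\lambda\dot q/q$, so $Q$ is constant. The right side of (10) is increasing, so once (10) holds it persists up to $t_2$. In that event $r_1^{2-\alpha}=Qq\to0$ as $t\uparrow t_2$, contrary to $V(t_2)>0$. Hence $u_2=u_1$ on $[t_1,t_2]$.

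**Step 3. There are only boundedly many half-turns.** The function $F(r_1)$ never increases. By Step 2, (6) and (9), each half-turn lowers it by at least

$$\frac K4\int_0^{\pi/2}\cos^{1+\alpha}\phi\,d\phi\ \ge\ \frac K4\int_0^{\pi/2}\cos^2\phi\,d\phi=\frac{K\pi}{16}.$$

By (4), the number $N$ of half-turns is at most $8/(K(1-\alpha))$. The total increase of $\phi$ on $(0,T]$ is at most $(N+2)\pi$. Thus (9) gives $T\le(N+2)\pi/(1-\alpha)\le T^*$. ∎

**Remark 7.** When (10) holds, the state runs into the target along a curve $|q|=\text{const}\cdot r_1^{2-\alpha}$. Curves with this exponent are familiar from finite-time control of the double integrator [9].

### 4.3 Exact behaviour of the original controller

Replacing $1-2V$ and $r_2$ by $1$ in (2) with $u=u_1$ gives $\ddot q+2^{1-\alpha}K\lceil\dot q\rfloor^\alpha+4q=0$, the oscillator of [6–8]. The next theorem shows that the full system behaves in the same way. It is not needed for Theorems 4 and 6.

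**Theorem 8.** *Let $u=u_1$. Every solution satisfies $V(t)\to0$. Exactly two orbits of (2) in $\{0<V<1\}$ reach the target in finite time, and they are exchanged by (8). On every other orbit in this region,*

$$V(t)\sim(ct)^{-2\alpha/(1-\alpha)}\quad(t\to\infty),\qquad c=\frac{2(1-\alpha)}{\alpha}\Big(\frac2K\Big)^{1/\alpha}. \tag{11}$$

*In particular, the initial states that reach the target in finite time form a set of area zero on the Bloch sphere.*

**Proof.**

**Step 1. Convergence.** For $t\ge1$, the solution is Lipschitz in $t$ and stays in a compact subset of $\{V<1\}$. The right sides of (2) are therefore uniformly continuous in $t$. Since $V$ converges, Barbalat's lemma (see the Appendix) gives

$$\dot V=-2Kr_2^{-\alpha}|p|^{1+\alpha}\to0.$$

So $p\to0$ and $u_1\to0$. The same lemma applied to $p$ gives $\dot p\to0$, whence $q\to0$. Thus $V(1-V)\to0$, and so $V\to0$.

**Step 2. The two exceptional orbits.** In the sector $\{p\ge|q|,\ 0<V<1\}$, the variable $r=r_1$ strictly decreases. By (2), the orbits there are the graphs of the solutions of

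$$\frac{dq}{dr}=G(r,q):=-\frac2K\,r^{1-\alpha}\Big(1-\frac{q^2}{r^2(1-r^2)}\Big)^{-\alpha/2},\qquad 2q^2\le r^2(1-r^2).$$

For $r\le1/2$, we have $|G|\le Cr^{1-\alpha}$ and $|\partial_qG|\le Cr^{-\alpha}$ in this region, where $C$ depends only on $K$ and $\alpha$.

Consider the continuous functions $q$ on $[0,\varepsilon]$ with $2q(r)^2\le r^2(1-r^2)$, under the supremum norm. For all small $\varepsilon$, the map $q\mapsto\int_0^rG(s,q(s))\,ds$ preserves this complete metric space, because its values are $O(r^{2-\alpha})$. It is a contraction, with constant at most $C\varepsilon^{1-\alpha}/(1-\alpha)$.

Hence exactly one orbit tends to the target within this sector. It arrives in finite time, because (6) gives $\frac d{dt}F(r_1)\le-K/2$ in the sector. By Lemma 2(iii), it has a unique maximal extension $\Gamma_+$ in $\{0<V<1\}$. Let $\Gamma_-$ be its image under (8). Both are $C^1$ curves, so they have area zero.

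**Step 3. All other orbits.** Take a solution in $\{0<V<1\}$ that is not on $\Gamma_\pm$. By Step 1, it enters $\{0<r_1\le\delta\}$. If $|p|>|q|$ held throughout its stay there, then $p$ would keep its sign, and Step 2 would place the solution on $\Gamma_\pm$. So Theorem 4 applies from some time on. The target is never reached, and by (8) we may assume that $q>0$ and $|p|\le q$ from then on.

Put $\xi=-p/q^{1/\alpha}$. From (2),

$$\dot\xi=q^{1-1/\alpha}\Big[2-K(1-2V)r_2^{-\alpha}\lceil\xi\rfloor^\alpha+\frac2\alpha\Big(\frac pq\Big)^2\Big].$$

Since $(p/q)^2\le|p/q|^\alpha=|\xi|^\alpha q^{1-\alpha}$, the bracket equals $2-k(t)\lceil\xi\rfloor^\alpha$ with $k(t)\to K$. Also $q^{1-1/\alpha}\ge1$.

Let $\xi_*=(2/K)^{1/\alpha}$ and fix $\eta>0$. For large $t$, the derivative $\dot\xi$ exceeds a positive constant when $\xi\le\xi_*-\eta$, and is below a negative constant when $\xi\ge\xi_*+\eta$. Therefore $\xi\to\xi_*$, and

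$$\frac d{dt}\,q^{1-1/\alpha}=\frac{2(1-\alpha)}\alpha\,\xi\to c.$$

So $q\sim(ct)^{-\alpha/(1-\alpha)}$. Finally, $p/q=-\xi q^{1/\alpha-1}\to0$, and hence $V=(p^2+q^2)/r_2^2\sim q^2$. ∎

## 5 Numerical example

We evaluate the formulas above at $K=1/2$ and $\alpha=2/3$, the values simulated in [1].

For the original controller, Theorem 4 applies with $\delta=2^{-12}$, and (11) becomes $V(t)\sim(8t)^{-4}$. The failure of finite-time convergence is hard to see in a population plot. For $0<V\le1/2$, equation (3) gives

$$|\dot\phi-2|\le\tfrac12\,r_1^{-1/3}|\cos\phi|^{2/3}|\sin\phi|.$$

In this hemisphere the phase can therefore stop only if $r_1\le\cos^2\phi\,|\sin\phi|^3/64<1/320$, which forces $V<10^{-5}$. By then the target population already rounds to $1.0000$, the value reported in [1]. We do not decide whether the particular initial states simulated there lead onto an exceptional orbit.

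For the corrected controller, $\lambda=3/2$, and Theorem 6 guarantees exact arrival from every initial state by $T^*=150\pi$. We have not tried to optimize this bound.

## 6 Conclusion

The controller of [1] makes the two-level system converge from every initial state. From almost every initial state, however, the relative phase becomes trapped and the convergence is only algebraic. The amplitude limit (7) keeps the phase turning, and a count of half-turns then gives exact convergence in uniformly bounded time. Whether a similar correction works for ladder systems with more than two levels is left open.

## Appendix: Standard results used

Besides the contraction principle and the Tietze extension theorem, the proofs use only the following textbook facts.

**Existence and uniqueness.** If $f(s,y)$ is continuous, then every initial value problem for $y'=f(s,y)$ has a local solution (Peano). A solution can be continued as long as it stays in a compact subset of the domain. If $f$ is also locally Lipschitz in $y$, uniformly in $s$, then the solution is unique (Picard–Lindelöf).

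**Barbalat's lemma** [11]. If $f\in C^1([1,\infty))$ has a finite limit at infinity and $\dot f$ is uniformly continuous, then $\dot f(t)\to0$.

## References

[1] S. Kuang, X. Guan, and D. Dong, "Finite-time stabilization control of quantum systems," *Automatica*, vol. 123, 109327, 2021. Statement numbers refer to arXiv:1910.00208.

[2] Z. Su, S. Kuang, and D. Dong, "Finite-time stabilization of ladder multi-level quantum systems," arXiv:2505.12303, 2025.

[3] X. Li, C. Wen, and J. Wang, "Lyapunov-based fixed-time stabilization control of quantum systems," *Journal of Automation and Intelligence*, vol. 1, 100005, 2022.

[4] E. Taslima, S. Kamal, R. K. Saket, and T. N. Dinh, "Lyapunov-based prescribed-time stabilisation control of quantum systems," *International Journal of Control*, 2024.

[5] U. Boscain and P. Mason, "Time minimal trajectories for a spin 1/2 particle in a magnetic field," *Journal of Mathematical Physics*, vol. 47, 062101, 2006.

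[6] J. I. Díaz and A. Liñán, "On the asymptotic behavior of solutions of a damped oscillator under a sublinear friction term," *Revista de la Real Academia de Ciencias Exactas, Físicas y Naturales, Serie A*, vol. 95, 2001.

[7] H. Amann and J. I. Díaz, "A note on the dynamics of an oscillator in the presence of strong friction," *Nonlinear Analysis*, vol. 55, pp. 209–216, 2003.

[8] J. L. Vázquez, "The nonlinearly damped oscillator," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 9, pp. 231–246, 2003.

[9] S. P. Bhat and D. S. Bernstein, "Continuous finite-time stabilization of the translational and rotational double integrators," *IEEE Transactions on Automatic Control*, vol. 43, pp. 678–682, 1998.

[10] M. Kawski, "Stabilization of nonlinear systems in the plane," *Systems & Control Letters*, vol. 12, pp. 169–175, 1989.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
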